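# Measurement Model Verification Via Two, Three or Four Repeated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent trait methods for data harmonization depend on an assumed distribution for a score given the trait. We ask how many conditionally i.i.d. observations per person are needed before a perfect fit proves this assumption, when the true conditional distributions may be arbitrary. We find the exact number for log-concave location models and for natural exponential families with a positive density on an open convex range, in any dimension, when the fitted latent distribution is sub-Gaussian. We also find it for exponential families on three or more consecutive integers, when the fitted latent distribution is bounded. The number is always two, three or four, and the shape of one set decides which. For a one-dimensional exponential family, it is two plus the number of finite ends of the score range. As a consequence, two observations can verify that errors are independent of the trait, if the fitted trait is sub-Gaussian and the fitted error has all exponential moments. A binomial test with $N\ge2$ items needs four observations. With two, the largest undetectable misspecification has order $1/\log N$ when the fitted success probabilities lie in $[1/4,3/4]$, and order one when they are unrestricted.

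*Keywords and phrases:* Latent Trait Model, Measurement Error Model, Feasibility Test, Identifiability, Exchangeability.

## 1. Introduction

To convert a score on one cognitive test into a score on another, an analyst must separate differences between people from variation within a person. Latent trait methods do this by fixing the distribution of a score given the trait and then estimating the distribution of the trait. The second step is mixing distribution estimation, which has a long history (Lord, 1969; Laird, 1978; Lindsay, 1995). The first step is usually an assumption.

Wilkins-Reeves, Chen and Chan (2021) proposed checking this assumption with the repeated visits in the National Alzheimer's Coordinating Center (NACC) data. Their $k$-th order feasibility test asks whether some latent distribution reproduces the joint distribution of $k$ scores from one person. They present it as a falsification device, cautioning that a wrong model may pass at any finite order. This leaves open whether passing can ever establish a measurement model, and how many visits that would take.

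Earlier identification results for repeated measurements place restrictions on the competing models. Kotlarski (1967) assumes additive errors that are independent of the trait. Hu and Schennach (2008) assume that certain conditional distributions define injective operators. Vandermeulen and Scott (2019) study finite mixtures. They show that four observations determine a mixture with linearly independent components, and that two suffice under joint irreducibility.

The closest results concern Gaussian exchangeable sequences. Newman (2026a) proved that four jointly Gaussian coordinates make the whole sequence Gaussian. Zheng and Zhou (2026) reduced four to two using the uncertainty principle of Hardy (1933); see also Jaming, Matolcsi and Révész (2009) for a related extremal property. Among other rigidity results, Newman (2026b) shows that a spherically symmetric triple forces a Gaussian scale mixture, while a spherically symmetric pair does not.

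We show that the numbers two, three and four follow a general rule that does not depend on normality. In three large classes of models, the number of visits required is set by whether likelihood ratios are bounded on neither side, one side or both sides.

Section 2 states this classification and its consequence for score conversion. Section 3 treats testing and measures what is lost when a binomial test is given only twice. Section 4 returns to the NACC setting. The longer proofs are in the supplement.

## 2. Methods

Each person has a latent state $U$, which takes values in an arbitrary space. Given $U$, the scores $Y_1,Y_2,\dots\in\mathbb R^d$ are i.i.d. with an unknown distribution $P_U$. We assume nothing else about $P_U$. A study with $k$ visits reveals
$$Q_k=\mathbb E\,[P_U^{\otimes k}].$$
Covariates are omitted, since all statements can be read conditionally on them.

### 2.1. Measurement Assumption Models

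A measurement assumption is a family $\Gamma=\{p_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$. We consider three classes and attach a set $S$ to each.

- **(A1) Location models.** Here $p_\theta$ is the law of $\theta+\varepsilon$, where $\theta\in\mathbb R^d$ and $\varepsilon$ has a log-concave density. The set $S$ is the interior of $\{z:\mathbb Ee^{z\cdot\varepsilon}<\infty\}$, and it contains $0$.
- **(A2) Continuous exponential families.** Here $p_\theta$ has density $b(y)e^{\theta\cdot y-\kappa(\theta)}$, where $b$ is positive on an open convex set $S$ and zero elsewhere. The natural parameter space $\Theta$ has nonempty interior.
- **(A3) Discrete exponential families.** This is (A2) with $d=1$ and counting measure, where $S$ is a finite or infinite set of at least three consecutive integers.

A distribution $F$ on $\Theta$ is *admissible* in (A1) and (A2) if it is sub-Gaussian, meaning that $\int e^{c|\theta|^2}dF<\infty$ for some $c>0$. It is admissible in (A3) if it has bounded support.

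When $S$ is finite, we add the point masses at its two ends to $\Gamma$ and admit every $F$ on the enlarged family. For the binomial model, this allows the success probabilities $0$ and $1$.

**Definition 2.1 (Verification).** The assumption $\Gamma$ is **$k$-th order feasible** if
$$Q_k=\int p_\theta^{\otimes k}\,dF(\theta)\tag{1}$$
for some admissible $F$. We say that $k$ visits **verify** $\Gamma$ if, for every latent model, $k$-th order feasibility implies that $P_U\in\Gamma$ almost surely. The smallest such $k$ is denoted by $k^*(\Gamma)$.

The tail condition applies only to the fitted distribution $F$. In the true model, the spread and shape of the errors may vary arbitrarily from person to person.

### 2.2. The Number of Visits

A *slab* is the region between two parallel hyperplanes.

**Theorem 2.2.** *For every model in (A1), (A2) or (A3),*
$$k^*(\Gamma)=\begin{cases}2&\text{if $S$ lies in no half-space,}\\ 3&\text{if $S$ lies in a half-space but in no slab,}\\ 4&\text{if $S$ lies in a slab.}\end{cases}$$
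*Moreover, if $S$ is not a finite set and (1) holds with $k\ge k^*$ and admissible $F$, then the random measure $P_U$ has the law of $p_\theta$ with $\theta\sim F$.*

The proof is in Supplement A. The table lists some examples.

| $k^*$ | Additive errors | Exponential families |
|---|---|---|
| 2 | normal, uniform, triangular, Epanechnikov | multivariate normal mean, discrete Gaussian on $\mathbb Z$ |
| 3 | exponential, Gumbel | Poisson, negative binomial, gamma rate, Wishart |
| 4 | Laplace, logistic | binomial, discrete Gaussian on $\{0,\dots,N\}$ |

The lower bounds use mixtures of two components, and the four-visit upper bound uses a sum of squares. Both are simple and have finite-mixture counterparts in Vandermeulen and Scott (2019). The substance of the theorem is that two or three visits suffice for every admissible $F$ whenever no two-component mixture prevents it.

The upper bounds in (A1) do not use log-concavity. They hold for any error law for which $S$ is nonempty. The error law therefore need not be specified in advance.

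**Corollary 2.3.** *Suppose that $Q_2$ is the law of $(\theta+\varepsilon_1,\theta+\varepsilon_2)$ for some independent random vectors $\theta,\varepsilon_1,\varepsilon_2$. Suppose that $\theta$ is sub-Gaussian and that the $\varepsilon_j$ share a law with all exponential moments finite. Then $P_U$ is almost surely a translate of that law, and the translation is distributed as $\theta$.*

Kotlarski's theorem identifies the components of the classical error model once that model is assumed. Corollary 2.3 shows that, under these tail conditions, the same two observations also establish the model. Taking all three vectors to be Gaussian gives the theorem of Zheng and Zhou (2026).

**Remark.** In (A3), bounded support cannot be relaxed to sub-Gaussian tails. Take $b(y)=e^{-y^2}$ on $\mathbb Z$ and $dF\propto e^{2\kappa(\theta)-\theta^2}d\theta$. This $F$ is sub-Gaussian because $\kappa(\theta)=\theta^2/4+O(1)$. With $q=e^{-1/4}$,
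$$Q_2(y,y')\propto e^{-y^2/2}e^{-y'^2/2}q^{(y-y')^2}.$$
Define $A_j\ge0$ by $\sum_jA_js^j=\prod_{m\ge1}(1+q^{2m-1}s)$. Jacobi's triple product gives $q^{(y-y')^2}\propto\sum_{u\in\mathbb Z}A_{y-u}A_{y'-u}$, as in Kemp (1997). So the conditional laws proportional to $e^{-y^2/2}A_{y-u}$ also produce $Q_2$. They vanish for $y<u$ and are not in $\Gamma$.

### 2.3. Score Conversion

Consider two scalar scores $Y$ and $Z$ that are independent given a uniformly distributed rank $\Omega$. Suppose only that their conditional laws are stochastically increasing in $\Omega$. Each test is repeated in its own sample from this population, so no person need take both.

**Corollary 2.4.** *Let $\{p_\theta\}$ and $\{q_\theta\}$ be assumptions from (A1)–(A3) for $Y$ and $Z$, and suppose that neither set $S$ is finite. If each is feasible at its order $k^*$, with latent distributions $F$ and $G$, then the law of $(Y,Z)$ is*
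$$\int_0^1p_{F^{-1}(\omega)}\otimes q_{G^{-1}(\omega)}\,d\omega .$$

*Proof.* By Theorem 2.2, $P_\Omega=p_{\vartheta(\Omega)}$ with $\vartheta(\Omega)\sim F$. Each family is strictly stochastically increasing in its parameter, so $\vartheta$ is nondecreasing. Hence $\vartheta=F^{-1}$ almost everywhere. The same argument applies to $Z$. ∎

This is the conversion of Wilkins-Reeves, Chen and Chan (2021), with observable conditions in place of its two measurement assumptions.

## 3. Model diagnostics with multiple observations

### 3.1. Consistency of the feasibility test

Let $\Theta_0$ be a closed ball in the interior of $\Theta$, and suppose that $n$ people each make $k$ visits. Let $D_n$ be the uniform distance from their empirical distribution function to the set of mixtures (1) with $F$ supported on $\Theta_0$. Call a latent model *misspecified* if $\mathbb P(P_U\notin\Gamma)>0$.

**Corollary 3.1.** *Let $\Gamma$ be in (A1)–(A3). If $k\ge k^*$, the test that rejects when $D_n>n^{-1/3}$ has size tending to zero, and power tending to one against each misspecified model. If $k<k^*$, there is a misspecified model against which no test has power greater than its size.*

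*Proof.* The empirical distribution function has uniform error $O_P(n^{-1/2})$, uniformly over distributions. The null mixtures form a weakly compact set. For $k\ge k^*$, a misspecified $Q_k$ lies outside this set, and so is at positive distance from it. For $k<k^*$, the construction in Section A.1 can be placed inside $\Theta_0$. ∎

### 3.2. Two visits on a long binomial test

A binomial model needs four visits, while its normal limit needs two. To describe the passage between them, let $d_K$ be the Kolmogorov distance and define
$$\Delta_N=\sup\ \mathbb E\Big[\min_{0\le\gamma\le1}d_K\big(P_U,\mathrm{Bin}(N,\gamma)\big)\Big].$$
The supremum is over all latent models whose two-visit table is exactly $\int\mathrm{Bin}(N,\gamma)^{\otimes2}dF(\gamma)$ for some $F$ on $[1/4,3/4]$. Thus $\Delta_N$ is the largest misspecification that two visits cannot reveal, however many people are observed.

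**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $N\ge2$,*
$$\frac{c}{\log N}\le\Delta_N\le\frac{C}{\log N}.$$
*If $F$ may be any distribution on $[0,1]$, the corresponding supremum is at least $c$.*

The proof is in Supplement B. Although the normal approximation has error of order $N^{-1/2}$, its two-visit identification property is inherited only at a logarithmic rate. Near the floor or ceiling the limit is Poisson, which needs three visits.

## 4. Implications for the NACC data

Wilkins-Reeves, Chen and Chan (2021) select a binomial model with $N=30$ for the Mini-Mental State Examination and check it at orders one and two. By Theorem 2.2, neither these checks nor a third-order check can in general establish the model. An exact fit at order four would establish it, provided that the trait is stable over four visits.

The same holds for their Gaussian measurement kernel, which belongs to (A3) when its location may range over the real line. Their Laplace kernel is renormalized on a finite range and falls outside our three classes.

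Cognitively normal participants often score near the ceiling of this examination. The last statement of Theorem 3.2 shows that, for scores concentrated at the ceiling, a longer test does not make two visits sufficient.

## 5. Discussion

For the models considered here, a feasibility test of order at most four detects every violation of the measurement assumption. For scalar exponential families, the design rule is to collect two visits, add one for a floor, and add one for a ceiling.

Conditional independence and stability across visits remain assumptions. On a finite score range, four visits verify the measurement model but do not in general identify its mixing distribution. The constants in Theorem 3.2 are not explicit, so it gives no numerical bound at $N=30$. We have not determined whether the sub-Gaussian condition is the weakest possible in (A1) and (A2), or found $k^*$ for general kernels on a finite range.

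---

# Supplement

The positive constants $c$ and $C$ may change from line to line.

## A. Proof of Theorem 2.2

If $k$ visits verify $\Gamma$, so do $k+1$. It is therefore enough to show that the stated number succeeds and that one fewer fails.

### A.1. Lower bounds

Take two members $p=p_\theta$ and $p'=p_{\theta+v}$ with $v\neq0$, and put $P_t=(1-t)p+tp'$.

For $0<t<1$ we have $P_t\notin\Gamma$. In (A1), its variance in direction $v$ is too large. In (A2) and (A3), $\log(P_t/b)$ is strictly convex in direction $v$.

If $t$ is random, $\mathbb E P_t^{\otimes k}$ depends only on the first $k$ moments of $t$. We match these to the moments of a fair coin on $\{0,1\}$.

**One visit.** Take $t=1/2$.

**Two visits.** Suppose that $S$ lies in a half-space $\{z:v\cdot z\le m\}$, where $v$ can be taken as short as we like. We claim that $p'\le Cp$. This is immediate in (A2) and (A3).

In (A1), write the error density as $e^{-\psi}$ with $\psi$ closed and convex, and recall that $\psi(y)\ge c|y|-C$. If the convex conjugate $\psi^*(z)$ is finite, then $\psi(y)\ge\lambda z\cdot y+(1-\lambda)c|y|-C$ for $0\le\lambda<1$. Thus $\lambda z\in S$, and so $v\cdot z\le m$. Since $\psi=\psi^{**}$, we get $\psi(y+v)\le\psi(y)+m$, which proves the claim.

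It follows that $P_t$ is a probability measure for slightly negative $t$. For $s$ slightly above $1$, take the law with mean $1/2$ on the two points $1/2-s/2$ and $1/2+1/(2s)$. Its variance is $1/4$, and it has an atom in $(0,1)$.

**Three visits.** If $S$ lies in a slab, then $p'\le Cp$ and $p\le Cp'$. So $P_t\ge0$ for $t$ in a neighborhood of $[0,1]$. Put mass $1/(2s^2)$ at each of $1/2\pm s/2$ and the rest at $1/2$. This matches three moments.

### A.2. A finite score range

Let $S=\{0,\dots,N\}$ and $a(y)=P_U(y)/b(y)$. For $i+2\le j$, the quantity
$$\mathbb E\big[a(i)a(j)-a(i+1)a(j-1)\big]^2$$
is a linear function of $Q_4$, and it vanishes under (1). So all these differences are zero almost surely.

If $a(i)>0$ for some $0<i<N$, the identities $a(i)^2=a(i-1)a(i+1)$ make $a$ positive and geometric. Otherwise $a(0)a(N)=a(1)a(N-1)=0$, and $P_U$ is a point mass at one end. In both cases $P_U\in\Gamma$.

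### A.3. An isometry

From now on $S$ is not finite, and (1) holds with $k\ge2$ and admissible $F$. We begin with two lemmas. The first is classical.

**Lemma A.1.** *An entire function $f$ is bounded on the half-plane $\{x+iy:x\ge0\}$ under either of these conditions:*

*(a) $|f(x+iy)|\le Ce^{Cx^2}$ there, and $f$ is bounded on $[0,\infty)$;*

*(b) $|f(x+iy)|\le Ce^{Cx}$ there, and $f$ is bounded on the positive integers.*

*Proof.* Part (a) is Hardy's argument. For $\delta>0$, the function $f(\zeta)e^{i\delta\zeta^2}$ has modulus $|f|e^{-2\delta xy}$. In the first quadrant, it is bounded independently of $\delta$ on the real axis and on the sector $2\delta y\ge Cx$. The remaining sector has opening less than $\pi/2$, so the Phragmén–Lindelöf principle gives the same bound there. Let $\delta\to0$, and argue in the same way in the fourth quadrant.

For (b), we use Cartwright's theorem (Boas, 1954, Theorem 10.2.1). It states that a function analytic on this half-plane, with $|f(x+iy)|\le Ce^{Cx+\beta|y|}$ for some $\beta<\pi$, is bounded on $[0,\infty)$ if it is bounded on the positive integers. Now apply (a). ∎

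Write $p(f)$ for the function $\theta\mapsto\int f\,dp_\theta$. For $z\in\mathbb R^d$, define
$$h_z(\theta)=e^{z\cdot\theta}\ \text{ in (A1)},\qquad h_z(\theta)=e^{z\cdot\theta-\kappa(\theta)}\ \text{ in (A2) and (A3)}.$$
Let $S_0$ be a countable dense subset of $S$.

**Lemma A.2.**

*(i) For fixed $z,u\in\mathbb R^d$ and all real $x$, $\|h_{z+xu}\|_{L^2(F)}\le Ce^{Cx^2}$. In (A3), the bound is $Ce^{C|x|}$.*

*(ii) For $z\in S$, $h_z$ is an $L^2(F)$ limit of functions $p(f)$ with $f$ bounded and nonnegative.*

*(iii) The functions $h_z$, $z\in S_0$, span a dense subspace of $L^2(F)$.*

*Proof.* In (A2) and (A3), $1/h_z(\theta)$ is at least the $b$-measure of $\{y:(y-z)\cdot\theta\ge0\}$. So $h_z$ is bounded in $\theta$, locally uniformly in $z\in S$. Part (i) now follows in all three classes from admissibility.

For (ii), use increasing truncations of $f(y)=e^{z\cdot y}/\mathbb Ee^{z\cdot\varepsilon}$ in (A1), and use $f=1_{\{z\}}/b(z)$ in (A3). In (A2), use truncations of $1_B/(b\operatorname{vol}B)$, let the ball $B$ shrink to $z$, and apply bounded convergence.

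For (iii), let $g$ be orthogonal to these functions. In (A1) and (A2), the signed measure $h_0g\,dF$ has a Laplace transform that vanishes on the open set $S$, so $g=0$. In (A3), $S$ contains a half-line of integers starting at some $z$. Then $h_zg\,dF$ annihilates all polynomials in $e^\theta$, or all polynomials in $e^{-\theta}$. The Weierstrass theorem gives $g=0$. ∎

For bounded $f$ and $f'$, feasibility gives $\mathbb E[P_U(f)P_U(f')]=\int p(f)p(f')\,dF$. By Lemma A.2, the map $p(f)\mapsto P_U(f)$ therefore extends to a linear isometry
$$V:L^2(F)\to L^2(\mathbb P),\qquad V1=1,\qquad Vh_z\ge0\quad(z\in S).$$
We extend $V$ linearly to complex functions. It is enough to prove that
$$V\big(p(f)\,w\big)=P_U(f)\,Vw\quad\text{for all bounded } f\text{ and }w.\tag{2}$$
Indeed, iterating (2) gives $\mathbb E\prod_jP_U(f_j)=\int\prod_jp(f_j)\,dF$ for any bounded $f_1,\dots,f_m$. These moments determine the law of the random measure $P_U$.

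### A.4. Four visits

Suppose that (1) holds with $k=4$. Given bounded $f$ and $f'$, choose bounded $g_n$ with $p(g_n)\to p(f)p(f')$ in $L^2(F)$. Then
$$\mathbb E\big[P_U(f)P_U(f')-P_U(g_n)\big]^2=\int\big[p(f)p(f')-p(g_n)\big]^2dF\to0 .$$
This proves (2) for $w=p(f')$, and hence for all $w$ by density.

### A.5. Two visits

Suppose that $S$ lies in no half-space, so that $S=\mathbb R^d$ or $S=\mathbb Z$. The argument extends the use of Hardy's principle in the Gaussian results cited in Section 1.

Let $\tau=u\cdot\theta$, where $u\in\mathbb R^d$ is arbitrary in (A1) and (A2), and $u=1$ in (A3). For an event $A$ and $z,z'\in S$, define the entire function
$$f(\zeta)=\mathbb E\big[1_A\,V(h_ze^{\zeta\tau})\,V(h_{z'}e^{-\zeta\tau})\big].$$
The Cauchy–Schwarz inequality gives $|f(x+iy)|\le\|h_{z+xu}\|\,\|h_{z'-xu}\|$.

For real $x$, or integer $x$ in (A3), both factors inside the expectation are nonnegative. Dropping $1_A$ therefore gives
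$$0\le f(x)\le\int h_{z+xu}h_{z'-xu}\,dF=\int h_zh_{z'}\,dF .$$
By Lemmas A.1 and A.2(i), applied to $f(\zeta)$ and $f(-\zeta)$, the function $f$ is bounded. Hence it is constant.

Since $A$ is arbitrary, the identity
$$V(we^{iy\tau})\,V(w'e^{-iy\tau})=Vw\,Vw'$$
holds almost surely for $w=h_z$ and $w'=h_{z'}$. By bilinearity and density, it holds for all $w,w'\in L^2(F)$. Taking $w'=e^{iy\tau}$ gives $V(e^{iy\tau}w)=V(e^{iy\tau})\,Vw$. The characters $e^{iyu\cdot\theta}$ span a dense subspace of $L^2(F)$, so (2) follows.

### A.6. Three visits

Suppose that (1) holds with $k=3$ and that $S$ lies in no slab. Let $\mathcal K$ be the set of nonnegative $h\in L^2(F)$ such that $Vh\ge0$ and
$$\mathbb E\big[Vh\,(Vw)^2\big]\le\int hw^2\,dF\quad\text{for all bounded real }w.\tag{3}$$

If $h=p(f)$ with $f\ge0$ bounded, then (3) holds with equality. For $w=p(f')$ this is third-order feasibility, and it extends to all $w$ by continuity. By Fatou's lemma, $\mathcal K$ is closed. Thus $h_z\in\mathcal K$ for every $z\in S$.

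The next lemma recovers one coordinate of the trait as the growth rate of $Vh_z$ along a ray. In (A3), $u=\pm1$, the variable $x$ is an integer, and integrals in $x$ are sums.

**Lemma A.3.** *Suppose that $h_{z+xu}\in\mathcal K$ for all $z\in S_0$ and $x\ge0$, and put $\tau=u\cdot\theta$. Then there is a real random variable $r$ such that*
$$V\big(\phi(\tau)w\big)=\phi(r)\,Vw\tag{4}$$
*for all bounded Borel $\phi$ and all $w\in L^2(F)$.*

*Proof.* Choose weights $\alpha_z>0$ with $\sum_{z\in S_0}\alpha_z\int h_z\,dF<\infty$. The process $x\mapsto Vh_{z+xu}$ is continuous in $L^2$, so it has a measurable version. Define
$$Z_s=\sum_{z\in S_0}\alpha_z\int_0^\infty e^{-sx}\,Vh_{z+xu}\,dx,\qquad r=\inf\{s:Z_s<\infty\}\in[-\infty,\infty].$$

**Step 1: if $w$ is supported on $\{\tau\le t\}$, then $Vw=0$ on $\{r>t\}$.** By density, we may assume that $w$ is bounded and real. For $s>t$, inequality (3) gives
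$$\mathbb E\big[Z_s(Vw)^2\big]\le\sum_z\alpha_z\int h_zw^2\,dF\int_0^\infty e^{-(s-t)x}dx<\infty .$$
Hence $r\le s$ almost surely on $\{Vw\ne0\}$. Let $s\downarrow t$.

**Step 2: if $w$ is supported on $\{\tau>t\}$, then $Vw=0$ on $\{r\le t\}$.** Fix $s>t$ and $K<\infty$. Let $\xi$ be a bounded real random variable that vanishes off $\{Z_s\le K\}$, and put $g=V^*\xi$. For $z\in S_0$, consider the entire function
$$L(\zeta)=\int e^{\zeta(\tau-s)}h_zg\,dF .$$
Since $L(x)=e^{-sx}\mathbb E[\xi\,Vh_{z+xu}]$, we have $\int_0^\infty|L(x)|\,dx<\infty$.

Put $\tilde L=L$ in (A3), and $\tilde L(\zeta)=\int_0^1L(\zeta+x)\,dx$ otherwise. This averaging multiplies the integrand of $L$ by a positive function of $\tau$. The function $\tilde L$ is bounded on the positive integers in (A3), and on $[0,\infty)$ otherwise. Lemmas A.1 and A.2(i) then show that it is bounded on the right half-plane.

We now argue as in the classical theorem on bounded moments. The part of $\tilde L$ coming from $\{\tau\le s\}$ is bounded on the right half-plane, so the part coming from $\{\tau>s\}$ is bounded there too. The latter part is also bounded on the left half-plane and tends to zero at $-\infty$. It therefore vanishes identically.

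Uniqueness of Laplace transforms gives $\int_{\{\tau>s\}}h_zg\,dF=0$ for every $z\in S_0$. By Lemma A.2(iii), $g=0$ on $\{\tau>s\}$. Therefore
$$\mathbb E\big[\xi\,V(w1_{\{\tau>s\}})\big]=0 .$$
Since $\xi$ and $K$ are arbitrary, $V(w1_{\{\tau>s\}})$ vanishes on $\{Z_s<\infty\}$, which contains $\{r\le t\}$. Let $s\downarrow t$.

**Conclusion.** Splitting any $w$ at $\tau=t$, the two steps give
$$V(1_{\{\tau\le t\}}w)=1_{\{r\le t\}}Vw .$$
Taking $w=1$ shows that $r$ has the law of $\tau$, so it is finite. A monotone class argument gives (4). ∎

In (A3), $S$ is a half-line, and Lemma A.3 gives $Vw=w(\pm r)$. This proves (2).

In (A1) and (A2), we add one direction at a time. Suppose that (4) holds for linearly independent $u_1,\dots,u_j$, which span a proper subspace $W$. Suppose also that $h_z\in\mathcal K$ for all $z\in S+W$. Both statements hold when $j=0$.

The projection of $S$ on $W^\perp$ is open and convex. It is unbounded, because $S$ lies in no slab. So it has a recession direction $u\in W^\perp\setminus\{0\}$, and $S+xu\subset S+W$ for all $x\ge0$. Lemma A.3 applies to $u$.

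If $h\in\mathcal K$ and $\phi\ge0$ is bounded, then $\phi(\tau)h\in\mathcal K$. To see this, use (4) and apply (3) to $\sqrt{\phi(\tau)}\,w$. Taking $\phi(\tau)=\min(e^{x\tau},n)$ and letting $n\to\infty$ gives $h_z\in\mathcal K$ for all $z\in S+W+\mathbb Ru$. This completes the induction step.

After $d$ steps, define $\vartheta$ by $u_j\cdot\vartheta=r_j$ for $1\le j\le d$. By (4), $Vw=w(\vartheta)$ whenever $w=\prod_j\phi_j(u_j\cdot\theta)$ with bounded $\phi_j$. Hence $\vartheta\sim F$, and $Vw=w(\vartheta)$ for all $w\in L^2(F)$. This proves (2), and Theorem 2.2 follows. ∎

For location models, Sections A.3–A.6 used only that $S$ is nonempty, open and convex. This proves Corollary 2.3.

## B. Proof of Theorem 3.2

By Section A.1, $0<\Delta_N\le1$ for each $N\ge2$. We may therefore assume that $N$ is large.

For the last statement of the theorem, note that $\mathrm{Bin}(N,1/N)\le C\,\mathrm{Bin}(N,2/N)$ with $C$ independent of $N$. So the two-visit construction in Section A.1 works with a fixed $s$. One of its components converges to a proper mixture of two Poisson laws, and such a mixture is not a limit of laws $\mathrm{Bin}(N,\gamma_N)$. The misspecification therefore stays bounded away from zero.

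### B.1. Upper bound

Put $X=2\sqrt N\arcsin\sqrt{Y/N}$, $x_\gamma=2\sqrt N\arcsin\sqrt\gamma$ and $R=N^{1/20}$.

**Lemma B.1.** *If $Y\sim\mathrm{Bin}(N,\gamma)$ with $\gamma\in[1/4,3/4]$, then $|\mathbb Ee^{z(X-x_\gamma)}|\le C|e^{z^2/2}|$ for all complex $|z|\le R$.*

*Proof.* Let $\xi$ be the standardized version of $Y$. Then $X-x_\gamma=\xi+\delta(\xi)$, where $\delta$ is analytic and $|\delta(\xi)|\le C|\xi|^2/\sqrt N$ on the disc $|\xi|\le c\sqrt N$. So $e^{z\delta(\xi)}$ is bounded on $|\xi|\le R^4$, and its $j$-th Taylor coefficient is at most $CR^{-4j}$ in modulus.

For $|z|\le R+1$, we have $\mathbb Ee^{z\xi}=\exp\{z^2/2+O(|z|^3/\sqrt N)\}$. Cauchy's estimate on circles of radius $1/R$ gives
$$|\mathbb E\,\xi^je^{z\xi}|\le Cj!\,R^j|e^{z^2/2}| .$$
The Taylor terms with $j\le J=\lceil R^2\rceil$ therefore contribute at most $C|e^{z^2/2}|$.

On $\{|\xi|\le R^2\}$, the remainder contributes at most $CR^{-2J}e^{R^2/2}$. On the complement, both the original integrand and its Taylor approximation are at most $Ce^{CR|\xi|}$ in modulus. By Hoeffding's inequality, they contribute at most $Ce^{-cR^4}$. Both errors are smaller than $e^{-R^2/2}\le|e^{z^2/2}|$. ∎

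Let $m_U=\mathbb E[X\mid U]$ and $M(z)=\mathbb E[e^{z(X-m_U)}\mid U]$. Define a random entire function $H$ by
$$H(z^2)=e^{-z^2}M(z)M(-z).$$
Then $H(0)=1$, and $H\ge0$ on the real line. Feasibility and Lemma B.1 give $\mathbb EH(w)\le K$ for $-R^2\le w\le R^2$, where $K$ is an absolute constant.

**Lemma B.2.** *With $a=28/\log R$, we have $\mathbb E|H(w)|\le Ke^{a|w|}$ for all complex $|w|\le R$.*

*Proof.* The function $\ell(w)=\log(\mathbb E|H(w)|/K)$ is subharmonic, symmetric under conjugation, and nonpositive on $[-R^2,R^2]$. From $|M(x+iy)|\le M(x)$ we obtain
$$\ell(re^{i\varphi})\le r\sin^2(\varphi/2),\qquad r\le R^2.\tag{5}$$

Suppose that $\ell(w)\le\beta|w|$ on $|w|\le r$, where $\beta\le1$ and $r\le R^2$. Consider the sector $\beta/2<\arg w<\pi$, $|w|<r$. By (5) and the bound on the real axis, $\ell(w)-(\beta/4)\operatorname{Im}w$ is nonpositive on its two radii. On its arc, it is at most $\beta r$. The arc has harmonic measure at most $(4/\pi)(|w|/r)^{\pi/(\pi-\beta/2)}$. Hence, in the sector,
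$$\ell(w)\le\frac\beta4|w|+2\beta|w|\,(|w|/r)^{\beta/(2\pi)} .$$
This is at most $\beta|w|/2$ when $|w|\le re^{-14/\beta}$. For $0\le\arg w\le\beta/2$, the same bound follows from (5).

Start with $\beta=1$ and $r=R^2$. After $j$ steps, $\ell(w)\le2^{-j}|w|$ on $|w|\le R^2e^{-14\cdot2^j}$. Take the largest $j$ with $14\cdot2^j\le\log R$. ∎

It remains to pass from $H$ to its factor $M$. This is a quantitative version of the argument of Cramér (1936).

**Bounding the modulus.** The maximum principle for the subharmonic function $\mathbb E|(H(w)-1)/w|$ gives
$$\mathbb E|H(w)-1|\le Ca|w|\tag{6}$$
for $|w|\le1/a$. Since $\mathbb EH\le K$ on the real interval, (6) also holds for real $|w|\le R^2$.

**Counting zeros.** By (6) and Lemma B.2, $\mathbb E\log|H(w)|\le Ca|w|$ for $|w|\le R$. Let $\nu(s)$ count the zeros $z_l$ of $M$ in $|z|\le s$. This is also the number of zeros of $H$ in $|w|\le s^2$. With $T=\sqrt{R/e}$, Jensen's formula gives
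$$\mathbb E\nu(s)\le Cas^2,\qquad s\le T.\tag{7}$$

**Bounding the argument.** Let $\Lambda=\log\max_{|z|=T}|M(z)|$. Since $M\ge1$ on the real line, $\Lambda\le\log\{M(T)M(-T)\}$. Thus $\mathbb E\Lambda\le CT^2$.

By the Poisson–Jensen formula, the $j$-th Taylor coefficient of $\log M$ has modulus at most
$$4\Lambda T^{-j}+2\sum_{|z_l|\le T}|z_l|^{-j}.$$
The first coefficient is zero and the second is real. So for $0<t\le T/2$, on the event $\{\nu(2t)=0\}$,
$$|\arg M(it)|\le Ct^3\Big(\Lambda T^{-3}+\sum_{2t<|z_l|\le T}|z_l|^{-3}\Big).$$
By (7), the sum has expectation at most $Ca/t$, and $\mathbb P(\nu(2t)>0)\le Cat^2$. Since $|e^{t^2/2}M(it)|^2=H(-t^2)$, these bounds and (6) give
$$\mathbb E\big|M(it)-e^{-t^2/2}\big|\le Ce^{-t^2/2}\,(at^2+t^3/T).$$
Esseen's smoothing inequality on $[-T/2,T/2]$ now yields
$$\mathbb E\,d_K\big(\mathrm{Law}(X\mid U),\,\mathcal N(m_U,1)\big)\le C(a+1/T)\le C/\log N .\tag{8}$$

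**Returning to the binomial.** Define $\gamma_U$ by $x_{\gamma_U}=m_U$. If $\gamma_U\in[1/8,7/8]$, the Berry–Esseen theorem puts the law of $X$ under $\mathrm{Bin}(N,\gamma_U)$ within $CN^{-1/4}$ of $\mathcal N(m_U,1)$.

Otherwise, either the distance in (8) is at least $1/4$, or $P_U(Y/N\notin[1/8,7/8])\ge1/4$. By Markov's and Hoeffding's inequalities, these events have probability $O(1/\log N)$. Since $d_K$ is invariant under strictly increasing maps, $\Delta_N\le C/\log N$.

### B.2. Lower bound

Let $v=c_0/N$ for a small absolute constant $c_0$. Index the scores by $x=\sqrt v\,(y-N/2)$, so that $|x|\le\sqrt N$. Let $\pi$ be the law of $x$ under $\mathrm{Bin}(N,1/2)$. It is sub-Gaussian with variance parameter $c_0/4$, and its tilts $\pi_\theta\propto e^{\theta x}\pi$ are the binomial laws. Define the matrix
$$G(x,x')=e^{(x+x')^2/2}=\int e^{\eta(y+y'-N)}\,d\mu(\eta),\qquad\mu=\mathcal N(0,v).$$

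Call a matrix *completely positive* if it equals $\int\alpha\alpha^{\mathsf T}d\lambda(\alpha)$ for a measure $\lambda$ on nonnegative vectors. Each such representation of $G$ defines a latent model: draw $\alpha$ with probability proportional to $\pi(\alpha)^2d\lambda$, and set $P_U=\alpha\pi/\pi(\alpha)$. All these models have the same table $Q_2\propto G\,\pi^{\otimes2}$, whose normalizing constant is bounded in $N$.

**Lemma B.3.** *This table is a binomial mixture with success probabilities in $[1/4,3/4]$. Moreover, for some constant $C_1$, the matrix $G+E$ is completely positive whenever $E$ is symmetric with entries at most $e^{-C_1N}$ in modulus.*

*Proof.* For $D(\eta)=\sum_{|j|\le N}d_je^{j\eta}$, expanding $e^{N\eta}D(\eta)$ in Legendre polynomials of $e^\eta$ gives
$$\sum_j|d_j|\le e^{CN}\int_{-1/2}^{1/2}|D(\eta)|\,d\eta,\tag{9}$$
with $C$ absolute. For small $c_0$, it follows that
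$$\int_{|\eta|>1}|D|\,d\mu\le\int_{|\eta|\le1/2}|D|\,d\mu .$$
Thus $\int D\,d\mu\ge0$ whenever $D\ge0$ on $[-1,1]$. By convex separation, some measure on $[-1,1]$ has the same moments $\int e^{j\eta}d\mu$ for $|j|\le N$. Since $\eta$ is the logit of the success probability, the first claim follows.

For the second, let $e_\eta(y)=e^{\eta(y-N/2)}$ and $B=\int_{|\eta|\le1/2}e_\eta e_\eta^{\mathsf T}d\mu$. By (9), the smallest eigenvalue of $B$ is at least $e^{-CN}$. Put $W=(B+E)^{1/2}B^{-1/2}$, so that
$$\|W-I\|\le\|E\|^{1/2}\|B^{-1/2}\| .$$
The entries of $e_\eta$ lie between $e^{-N/4}$ and $e^{N/4}$, so $We_\eta\ge0$ when $C_1$ is large. Hence $B+E=WBW^{\mathsf T}$ is completely positive. The matrix $G-B$ is completely positive by definition, and the claim follows. ∎

We next construct a non-Gaussian factorization of the Gaussian kernel that stays nonnegative on a long interval.

**Lemma B.4.** *There are $a\asymp1/\log N$ and a random real function $g$, taking finitely many values, such that:*

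*(i) $\mathbb E\int g(x-u)g(x'-u)\,du=\sqrt{\pi/2}\;e^{-(x-x')^2/2}$;*

*(ii) $g\ge0$ on $[-N,N]$, and $|g(x)|\le Ce^{-x^2/2}$ on $\mathbb R$;*

*(iii) $e^{x^2}g(x)=A_0+aA_1(x^2-\tfrac12)+O(a^2e^{x^2})$, where $A_0$ and $|A_1|$ lie between positive absolute constants.*

*Proof.* Let $J=N^2$ and $\rho=c_1/\log N$ with $c_1$ small. On $C^J$ functions, use the norm
$$\|f\|=\sum_{j=0}^J\frac{\rho^j}{j!}\|f^{(j)}\|_\infty .$$
It satisfies $\|f_1f_2\|\le\|f_1\|\,\|f_2\|$ and $\|f_1*f_2\|\le\|f_1\|\,\|f_2\|_{L^1}$.

**Cutoffs.** As in Hörmander (1983, Theorem 1.3.5), convolve the centered uniform densities on intervals of lengths $4\rho/j$, for $1\le j\le J+1$. The lengths sum to at most $1/3$ when $c_1$ is small. This harmonic sum is the source of the logarithm.

Smoothing the indicator of any interval by this density gives a function $\chi$ with $\|\chi^{(j)}\|_\infty\le j!/(2\rho)^j$. Hence $\|\chi\|\le2$. Let $\chi_1,\chi_2,\chi_3$ come from the three intervals into which $\pm1/3$ divide the line, and let $q$ come from $[1/3,2/3]$.

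**A fixed point.** Write $\tilde f(\beta)=f(-\beta)$, and let $\sigma$ be a small absolute constant. For real even $r$ supported on $[-1,1]$, put $r_j=\chi_jr$ and
$$\Psi(r)=-\frac32\sum_{j=1}^3r_j*\tilde r_j-\frac{\sigma^2}2\,q*\tilde q .$$
Each $r_j$ is supported on an interval of length at most one. So $\Psi(r)$ is again real, even and supported on $[-1,1]$.

We have $\|\Psi(r)\|\le18\|r\|^2+2\sigma^2$, and $\Psi$ is a contraction of the ball $\|r\|\le3\sigma^2$. Let $r$ be its fixed point. Let $f_1,f_2,f_3$ be the differences $r_i-r_j$ for $i<j$, and let $f_4=\sigma q$. Taking Fourier transforms and using $3\sum_j|\hat r_j|^2=\hat r^2+\sum_{i<j}|\hat r_i-\hat r_j|^2$ gives
$$(1+\hat r)^2+\sum_{l=1}^4|\hat f_l|^2=1\quad\text{on }\mathbb R.\tag{10}$$

**The function $g$.** Set $a=\rho/5$. For $f$ supported on $[-1,1]$, define
$$\mathcal G_f(x)=\int f(\beta)\,(1+ia\beta)^{-1/2}\exp\Big(-\frac{x^2}{1+ia\beta}\Big)d\beta .$$
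This function is even, and its Fourier transform is $\sqrt\pi\,e^{-t^2/4}\hat f(at^2/4)$. Also, $\mathcal G_r$ is real. With eight independent fair signs, put
$$g(x)=e^{-x^2}+\mathcal G_r(x)+\sum_{l=1}^4\big(\pm\operatorname{Re}\mathcal G_{f_l}(x)\pm\operatorname{Im}\mathcal G_{f_l}(x)\big).$$
All the summands have real Fourier transforms. So (10) gives $\mathbb E|\hat g(t)|^2=\pi e^{-t^2/2}$, which is (i).

**Positivity.** The global bound in (ii) follows from $\operatorname{Re}(1+ia\beta)^{-1}\ge1/2$. For positivity, write
$$e^{x^2}\mathcal G_f(x)=\int f(\beta)\psi_x(\beta)e^{ia\beta x^2}d\beta,\qquad\psi_x(\beta)=(1+ia\beta)^{-1/2}\exp\Big(\frac{a^2\beta^2x^2}{1+ia\beta}\Big).$$
On the complex disc $|\beta|\le2$ we have $|\psi_x|\le2e^{5a^2x^2}$. Cauchy's estimates then give $\|f\psi_x\|\le C\|f\|e^{5a^2x^2}$.

Integrate by parts $j$ times, multiply by $\rho^j/j!$, and sum over $j$. Since $\rho a=5a^2$, this yields
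$$\big|e^{x^2}\mathcal G_f(x)\big|\sum_{j=0}^J\frac{(5a^2x^2)^j}{j!}\le C\|f\|\,e^{5a^2x^2}.$$
For $|x|\le N$ we have $5a^2x^2\le J/2$. By Markov's inequality for a Poisson variable, the sum is then at least $e^{5a^2x^2}/2$. Thus $g(x)=e^{-x^2}\{1+O(\sigma)\}$ on $[-N,N]$, which proves (ii).

**Expansion.** Taylor expansion in $a$ gives
$$e^{x^2}\mathcal G_f(x)=\int f+ia\big(x^2-\tfrac12\big)\int\beta f(\beta)\,d\beta+O\big(a^2\|f\|e^{x^2}\big).$$
Since $\int\beta q(\beta)\,d\beta=1/6$, part (iii) holds with $A_0=1+O(\sigma)$ and $A_1=\pm\sigma/6+O(\sigma^2)$. ∎

**Completing the lower bound.** For $|u|\le N/2$, the vector $\alpha_u(x)=e^{x^2}g(x-u)$ is nonnegative on the score range. Put
$$G'=\sqrt{2/\pi}\;\mathbb E\int_{|u|\le N/2}\alpha_u\alpha_u^{\mathsf T}\,du .$$
By Lemma B.4(i) and (ii), the matrix $E=G-G'$ has entries $O(e^{-N^2/5})$. By Lemma B.3,
$$G=\tfrac12G'+\tfrac12(G+E)$$
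is a completely positive representation. It defines a latent model whose two-visit table is exactly a binomial mixture on $[1/4,3/4]$.

With probability at least $c$, this model selects some $\alpha_u$ with $|u|\le1$. In that case, Lemma B.4(iii) gives
$$P_U\propto\Big\{1+a\frac{A_1}{A_0}\big((x-u)^2-\tfrac12\big)+O\big(a^2e^{2x^2}\big)\Big\}\,\pi_{2u}.$$
The remainder has integral $O(a^2)$, because $c_0$ is small.

We claim that each such law is at Kolmogorov distance at least $ca$ from every binomial law. Suppose not. Then along a sequence $N\to\infty$ there are $\theta_N$ with $d_K(P_U,\pi_{\theta_N})=o(a)$. Since $d_K(P_U,\pi_{2u})=O(a)$, the central limit theorem and monotonicity in $\theta$ give $\theta_N-2u\to0$. A first-order expansion of the tilt then gives $\theta_N-2u=O(a)$.

Pass to a subsequence on which $u\to u_0$, $A_1/A_0\to A\ne0$ and $(\theta_N-2u)/a\to t$. Divide the difference of the two distribution functions by $a$ and take the limit. The polynomial $A(x-u_0)^2-tx$, minus a constant, then integrates to zero against a normal density over every half-line. This is impossible, because $A\ne0$.

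Hence $\Delta_N\ge ca\ge c/\log N$, which completes the proof. ∎
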